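# Contextual bandits for every policy class: Sparsity, elimination complexity, and best-of-both-worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

In $k$-armed bandits, $s$-sparse losses reduce the regret over $T$ rounds from $\sqrt{kT}$ to about $\sqrt{sT}+k$. With contexts, the benefit depends on the policy class $\Pi$. It disappears for some classes, and the known general guarantee pays an additive term of order $|\Pi|$. We determine the minimax regret for *every* finite class, sparsity level and horizon, up to a factor of $O(\log(|\Pi|T)\log T)$. It equals $\sqrt{sT}$ plus a combinatorial quantity that we call the *elimination complexity*. For infinite classes, the Littlestone dimension takes the role of $\log|\Pi|$. The case $s=1$ gives the price of bandit feedback in online multiclass classification class by class, and exhibits new rates such as $k^{2/3}T^{1/3}$. The upper bound is attained by one algorithm, which gives each policy its own learning rate and knows neither $s$ nor the complexity. The algorithm is also best-of-both-worlds (BOBW). Under a gap condition, with arbitrary contexts, its regret is polylogarithmic in $T$, and its coefficient of the inverse gap is optimal for every finite class up to logarithmic factors.

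## 1 Introduction

In a contextual bandit, a learner sees a context, takes one of $k$ actions, and is told the loss of that action alone. It competes over $T$ rounds with the best member of a policy class $\Pi$. Often only $s\ll k$ actions have a non-zero loss in a round. The basic example is *bandit multiclass classification*, where one label is correct and $s=1$.

Without contexts, sparsity is well understood. Kwon and Perchet [16] proved an $\Omega(\sqrt{sT})$ lower bound, and Bubeck, Cohen and Li [2] obtained $\tilde O(\sqrt{sT}+k)$ for signed losses. Tsuchiya, Ito and Honda [20] introduced the stability-penalty-adaptive learning rate, with which they removed the need to know $s$ and added a BOBW guarantee. For partial monitoring, they also pursued bounds that reflect the particular game being played instead of the worst game of its size.

For sparse contextual bandits, the known regret bounds are tight only for the worst class of a given size. Exp4 [1] achieves $O(\sqrt{kT\log|\Pi|})$. Daniely and Helbertal [4] obtained $\tilde O(\sqrt{kdT})$ for classes of Littlestone dimension $d$. Erez et al. [8] proved $\tilde O(\sqrt{sT}+|\Pi|)$, and constructed classes on which $\min\{\sqrt T+|\Pi|,\sqrt{kT}\}$ is nearly optimal for classification. When $|\Pi|\ge\sqrt{kT}$, as is typical, these results do not say whether sparsity helps for the class at hand.

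The term $|\Pi|$ comes from the log-barrier regularizer, which is used in [2, 8, 20] to handle negative losses and which charges for every policy. We replace it by a mechanism whose cost is governed by the structure of the class. Further related work is in Appendix A.

### 1.1 Contribution of this study

- (Section 4) We define the elimination complexity $\mathsf{EC}_T(\Pi,s)$ and show that the minimax regret of every finite class is $\tilde\Theta(\sqrt{sT}+\mathsf{EC}_T(\Pi,s))$ (Theorem 1). Examples show that the dependence on $T$ can have any exponent in $(0,1/2)$ before the $\sqrt T$ term dominates. They also show that an eluder-type dimension does not control the regret.
- (Section 5) We give an $s$-agnostic algorithm attaining this rate (Theorem 2). It applies to infinite Littlestone classes, where it replaces $k$ in the bound of [4] by an effective number of actions (Corollary 3).
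- (Section 6) We prove a BOBW guarantee for the same algorithm, and a lower bound on the gap-dependent term for every class (Theorem 4).

**Table 1.** Regret with $s$-sparse losses, omitting factors logarithmic in $|\Pi|$ and $T$. The gap $\Delta$ is defined in Section 2.2, and $\mathsf{EC}_T$, $\mathfrak e_s$ and $\tau$ in Section 4.

| Reference | Class | Regime | Regret bound | Lower bound |
|---|---|---|---|---|
| [20], [17] | one context | Adv. | $\sqrt{sT}+k$ | $\sqrt{sT}$ [16] |
| [20], [17] | one context | Stoc. | $s/\Delta$ (leading term) | – |
| [1], [8] | finite | Adv. | $\min\{\sqrt{sT}+\lvert\Pi\rvert,\sqrt{kT}\}$ | matching for some classes ($s=1$) |
| **Theorem 1** | finite | Adv. | $\sqrt{sT}+\mathsf{EC}_T$ | matching for every class |
| **Theorem 4** | finite | Stoc. | $\mathfrak e_s/\Delta+\tau$ | $\mathfrak e_s/\Delta$ for every class |

## 2 Setup

**Notation.** Let $\mathcal X$ be a set of contexts, $\mathcal A$ a finite set of actions, and $\Pi\subseteq\mathcal A^{\mathcal X}$. For $\Pi'\subseteq\Pi$, write $\Pi'(x)=\{\pi(x):\pi\in\Pi'\}$. Let $k=\max_x|\Pi(x)|$. We assume that $2\le k\le T$ and $s\in\{1,\dots,k\}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal unless stated otherwise, and $0/0=0$.

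### 2.1 Sparse contextual bandits

In round $t$, the environment picks $x_t\in\mathcal X$ and $\ell_t\in[-1,1]^{\mathcal A}$. The learner sees $x_t$, chooses $A_t\in\mathcal A$, and observes $\ell_t(A_t)$. Its regret is
$$
\mathsf{Reg}_T=\sup_{\pi\in\Pi}\ \mathbb E\Big[\sum_{t=1}^T\big(\ell_t(A_t)-\ell_t(\pi(x_t))\big)\Big].
$$
Losses are *$s$-sparse* if each $\ell_t$ has at most $s$ non-zero entries, in which case $\|\ell_t\|_1\le s$. In multiclass classification, $\ell_t$ equals $-1$ at the correct label and $0$ elsewhere.

### 2.2 Considered regimes

In the *adversarial regime*, $(x_t,\ell_t)$ may depend arbitrarily on earlier rounds. Let $\mathsf{Reg}^*_T(\Pi,s)$ be the minimax regret in this regime with $s$-sparse losses.

In the *stochastic regime with gap $\Delta>0$*, the contexts are still arbitrary, but some $\pi^*\in\Pi$ satisfies
$$
\mathbb E[\ell_t(a)-\ell_t(\pi^*(x_t))\mid\text{past},x_t]\ge\Delta\qquad\text{for all $t$ and all }a\ne\pi^*(x_t).
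$$
This is an instance, with $C=0$, of the following contextual version of the regime in [21].

**Definition 1.** An environment satisfies a *$(\Delta,C)$ self-bounding constraint* if there is $\pi^*\in\Pi$ such that every algorithm has $\mathsf{Reg}_T\ge\Delta\sum_t\Pr[A_t\ne\pi^*(x_t)]-C$.

## 3 Preliminaries

Consider complete binary trees with a context at each internal node and two distinct actions on its outgoing edges. The *Littlestone dimension* $d$ of $\Pi$ is the largest depth of such a tree in which every root-to-leaf path agrees with some policy. An *expert* is a rule that maps $x_1,\dots,x_t$ to an action. The next lemma is the standard cover used in [4, 5], arranged so that every expert stays consistent with $\Pi$.

**Lemma 1.** There is a set of at most $(kT+1)^d$ experts that, on every context sequence of length $T$, produces exactly the same action sequences as $\Pi$.

The proof is in Appendix B. Our algorithm runs either on $\Pi$ itself or on these experts. We call its $N$ inputs policies in both cases, and write $\pi(x_t)$ for the action recommended in round $t$. Set
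$$
\Lambda=\log\big(N(T+1)\big).
$$
Thus $\Lambda=O(\log(|\Pi|T))$ in the first case and $\Lambda=O(d\log T)$ in the second.

## 4 Elimination complexity and minimax regret

**Definition 2 (Elimination complexity).** An *elimination sequence* is a non-empty finite sequence $\sigma=((x_i,Y_i))_i$ such that, with $\Pi_0=\Pi$,
$$
\emptyset\ne Y_i\subseteq\Pi_{i-1}(x_i),\qquad \Pi_i=\{\pi\in\Pi_{i-1}:\pi(x_i)\in Y_i\}.
$$
Step $i$ *eliminates* the actions in $E_i=\Pi_{i-1}(x_i)\setminus Y_i$. The count and the width of $\sigma$ are
$$
\operatorname{el}(\sigma)=\sum_i|E_i|,\qquad \operatorname{wd}(\sigma)=\sum_i\max\Big\{1,\frac{|Y_i|}{s}\Big\}.
$$
The elimination complexity is
$$
\mathsf{EC}_T(\Pi,s)=\sup_\sigma\ \min\Big\{\operatorname{el}(\sigma),\ \frac{T}{\operatorname{wd}(\sigma)}\Big\}.
$$

To interpret this, imagine an adversary that shows $x_i$ for a block of rounds and rewards the actions in $Y_i$ equally. Any action in $E_i$ might secretly be better, and checking it costs constant regret. Checking all of them costs $\operatorname{el}(\sigma)$. Sparsity limits the mean reward of each tied action to $s/|Y_i|$, so blocks with many ties must be longer. After the block lengths are balanced, missing a better action costs $T/\operatorname{wd}(\sigma)$.

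Our main theorem says that, apart from noise, this is the only obstruction.

**Theorem 1 (Minimax regret of every class).** For every $\Pi$ of finite Littlestone dimension, and in particular every finite $\Pi$,
$$
\Omega\big(\sqrt{sT}+\mathsf{EC}_T(\Pi,s)\big)\ \le\ \mathsf{Reg}_T^*(\Pi,s)\ \le\ O\big(\sqrt{sT\Lambda}+\mathsf{EC}_T(\Pi,s)\,\Lambda\log T\big).
$$
The lower bound holds against oblivious adversaries with losses in $\{-1,0\}$. For $s=1$, both bounds hold for multiclass classification.

The lower bound is proved in Appendix F. For the upper bound we use a linear form of the definition. Call $(U,V)\in[0,\infty)^2$ *admissible* if
$$
\operatorname{el}(\sigma)\le U+V\operatorname{wd}(\sigma)\qquad\text{for all }\sigma.
$$

**Lemma 2.** We have $\mathsf{EC}_T\ge k-1$, and the pair $(\mathsf{EC}_T,\,2\,\mathsf{EC}_T^2/T)$ is admissible.

The proof is in Appendix B. We also use two horizon-free quantities:
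$$
\tau=\sup_\sigma\operatorname{el}(\sigma),\qquad 
\mathfrak e_s=\sup\Big\{\sum_i\min\{|E_i|,s\}:\ \sigma\text{ has }|Y_i|=1\text{ for all }i\Big\}.
$$
The second is a variant of the policy eluder dimension of Foster et al. [11]. Every eliminated action removes a policy, so $1\le\mathfrak e_s\le\tau\le|\Pi|-1$. The pairs $(\tau,0)$ and $(0,k)$ are admissible whenever they are finite.

**Example 1 (Intermediate rates).** Let $\mathcal X=\{1,2,\dots\}$, $\alpha\in(0,1)$ and $k_j=\lceil(k-1)j^{-\alpha}\rceil$. Let $\Pi$ contain the zero policy and every policy that plays some $a\in\{1,\dots,k_j\}$ at one context $j$ and plays $0$ elsewhere. Its Littlestone dimension is $1$.

A sequence of width $w$ visits at most $w$ contexts and eliminates at most $k_j$ actions at context $j$. The resulting bound $\sum_{j\le w}k_j$ is attained by taking $x_i=i$ and $Y_i=\{0\}$. This sum is $\Theta_\alpha(kw^{1-\alpha}+w)$, so the minimax classification regret is
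$$
\tilde\Theta_\alpha\big(\sqrt T+k^{1/(2-\alpha)}\,T^{(1-\alpha)/(2-\alpha)}\big).
$$
For $\alpha=1/2$ the second term is $k^{2/3}T^{1/3}$. At $T=k^2$ it equals $k^{4/3}$, while $\sqrt T=k$ and $\sqrt{kT}=k^{3/2}$.

**Example 2 (Ties are necessary).** Let $k\ge3$, $n\ge2$, $\mathcal X=\{1,\dots,n\}$ and $M\in\{0,1\}^{n\times n}$. For $j\in\mathcal X$ and $a\in\{2,\dots,k-1\}$, let $\pi_{j,a}$ play $a$ at $j$ and $M_{jx}$ at every $x\ne j$. Visit the contexts $1,\dots,n-1$ and keep the available binary actions. Each step eliminates $k-2$ actions and has width at most $2$. Taking prefixes gives $\mathsf{EC}_T=\Omega(\sqrt{kT})$ for $k\le T\le kn^2$, even when $s=1$.

However, $\mathfrak e_k=O(k\log n)$ for some $M$. Consider a sequence with $Y_i=\{y_i\}$, and ignore steps that eliminate nothing. A step with non-binary $y_i$ leaves one policy, so it is the last. The other $r$ steps have distinct contexts and remove distinct rows $j_1,\dots,j_r$, with $M_{j_ux_v}=y_v$ for all $v<u$. For uniformly random $M$, such a pattern exists with probability at most $(2n^2)^r2^{-r(r-1)/2}$. This is below $1$ when $r>4\log_2n+3$.

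## 5 Policy-wise learning rate and sparsity-dependent bounds

Each policy has a weight $W_t(\pi)$ and a level $D_t(\pi)$, which determines its learning rate. A global level $G_t$ accumulates the observed costs. In round $t$, all sums and sets of actions range over $\Pi(x_t)$.

> **Algorithm 1.** Set $W_1(\pi)=1$ and $D_1(\pi)=G_1=100k\Lambda$. In round $t$:
>
> 1. Let $\eta_t(\pi)=\Lambda/D_t(\pi)$ and $\bar\eta_t=\Lambda/G_t$. Let $q_t$ be the distribution with $q_t(\pi)\propto\eta_t(\pi)W_t(\pi)$. Define
> $$Q_t(a)=\sum_{\pi:\pi(x_t)=a}q_t(\pi),\qquad \gamma_t(a)=\max_{\pi:\pi(x_t)=a}\eta_t(\pi).$$
> 2. Call $a$ *light* if $Q_t(a)<2\gamma_t(a)$, and let $\Gamma_t=\sum_{a\text{ light}}\gamma_t(a)$. Let $v_t(a)=\min\{Q_t(a)/2,\theta_t\}$, where $\theta_t\ge0$ solves $\sum_av_t(a)=\Gamma_t$. Draw $A_t$ from
> $$p_t(a)=Q_t(a)-v_t(a)+\gamma_t(a)\mathbb 1[a\text{ light}].$$
> 3. Let $\hat\ell_t(a)=\ell_t(a)\mathbb 1[A_t=a]/p_t(a)$, and define
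> $$Y_t=\{a:Q_t(a)\ge2\max\{\gamma_t(a),\theta_t\}\},\qquad Y_t'=\{a:Q_t(a)>1/2\},\qquad \omega_t=\sum_{a\notin Y'_t}p_t(a).$$
> 4. Compute the costs
> $$c_t=v_t(A_t)|\hat\ell_t(A_t)|,\qquad z_t=\gamma_t(A_t)|\hat\ell_t(A_t)|\,\mathbb 1[A_t\notin Y_t'],\qquad g_t=c_t+z_t+\bar\eta_t\omega_t.$$
> With $b_t=c_t/(2\Gamma_t)$ and $b'_t=z_t/(2\omega_t)$, compute the bonuses
> $$B_t(\pi)=b_t\mathbb 1[\pi(x_t)\notin Y_t]+b_t'\mathbb 1[\pi(x_t)\notin Y'_t].$$
> 5. Set $G_{t+1}=G_t+g_t$, $\ D_{t+1}(\pi)=D_t(\pi)+g_t+B_t(\pi)$, and
> $$W_{t+1}(\pi)=1+W_t(\pi)\exp\Big(\eta_t(\pi)\big(\mu_t-\hat\ell_t(\pi(x_t))+B_t(\pi)\big)\Big),$$
> where $\mu_t$ solves $\sum_\pi W_{t+1}(\pi)=N(t+1)$.

Since $\eta_t(\pi)\le\bar\eta_t\le1/(100k)$, we have $\Gamma_t\le1/100$. Both $\theta_t$ and $\mu_t$ therefore exist and are unique, by continuity and monotonicity.

**Theorem 2 (Sparsity- and class-dependent bound).** Suppose that $\mathbb E\sum_t\|\ell_t\|_1\le sT$. For every admissible $(U,V)$, Algorithm 1 achieves
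$$
\mathsf{Reg}_T=O\big(\sqrt{(s+V)T\Lambda}+(U+k)\Lambda\log T\big)
$$
in the adversarial regime, without knowing $s$, $U$ or $V$.

The proof is in Appendix E. Together with Lemma 2, it gives the upper bound in Theorem 1. The pairs $(0,k)$ and $(|\Pi|,0)$ recover the bounds of [1] and [8] for sparse losses, up to logarithmic factors.

**Corollary 3 (Effective number of actions).** Let $\Pi$ have Littlestone dimension $d<\infty$, and let $V^*=\inf\{V:(U,V)\text{ is admissible for some }U\}$. For all sufficiently large $T$,
$$
\Omega\big(\sqrt{(s+V^*)T}\big)\le\mathsf{Reg}_T^*(\Pi,s)\le O\big(\sqrt{(s+V^*)\,d\,T\log T}\big).
$$

Indeed, Lemma 2 gives $\mathsf{EC}_T\ge\sqrt{V^*T/2}$, and Theorem 2 applies with $V=V^*+1$ and a fixed $U$.

**Key elements of the proof.** There are three steps.

First, exploration is financed by a flat tax $v_t$. Ordinary mixing takes most of the exploration probability from the heaviest action, which is expensive if that action is rewarded. A flat tax costs at most $\theta_t\|\ell_t\|_1\le\Gamma_t\|\ell_t\|_1/|Y_t|$. This produces the ratio $|Y_i|/s$ in Definition 2.

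Second, a policy that recommends an action outside $Y_t$ has its learning rate reduced, so it demands less exploration later. The bonus pays for the resulting penalty. As in [20, 15], the adjustment balances stability against penalty: each bonus is an observed cost divided by a bound on the mass that receives it. This gives $\mathsf{Reg}_T=O(\mathbb E G_{T+1})$ (Lemma 4).

Third, suppose that we keep round $t$ with probability $b_t/(2D)$. A policy of level at most $D$ then survives the earlier kept rounds with probability at least $1/2$. The kept rounds thus form an elimination sequence whose count controls the exploration cost at that level (Lemma 5).

## 6 Best-of-both-worlds with a class-dependent bound

**Theorem 4.** Suppose that $\tau<\infty$.

(I) If $\|\ell_t\|_1\le s$ for all $t$, then under a $(\Delta,C)$ self-bounding constraint Algorithm 1 achieves
$$
\mathsf{Reg}_T=O\Bigg(\frac{\mathfrak e_s\Lambda\log T}{\Delta}+\sqrt{\frac{C\,\mathfrak e_s\Lambda\log T}{\Delta}}+\tau\Lambda\log T\Bigg).
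$$

(II) Let $\Delta\le1/8$ and $T\ge(\mathfrak e_s/\Delta)^2$. Every algorithm has regret $\Omega(\mathfrak e_s/\Delta)$ in some stochastic environment with gap $\Delta$ and $s$-sparse losses.

The proofs are in Appendices E and F.

**Remark.** With a single context, $\mathfrak e_s\le s$, and the leading term becomes the $s\log(T)\log(kT)/\Delta$ of [20]. With many contexts, Part (I) needs only that the optimal policy belongs to $\Pi$. It requires neither a model of the mean losses nor a distribution on the contexts.

## 7 Conclusion and future work

We showed that elimination sequences determine how much sparsity helps in contextual bandits, for every finite class and horizon. One algorithm attains this rate without knowing $s$ and is also BOBW.

Several questions remain. The factor $\Lambda$ in Theorem 1 is logarithmic in $|\Pi|$ but linear in the Littlestone dimension, and we have not determined the exact dependence on that dimension. Algorithm 1 enumerates the policies, so an oracle-efficient version would be useful. Finally, our lower bound presents the contexts in a chosen order. The minimax regret of a given class on i.i.d. data remains open.

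## References

1. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
2. S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
3. K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
4. A. Daniely, T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.
5. A. Daniely, S. Sabato, S. Ben-David, S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.
6. C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. *COLT*, 2023.
7. S. de Rooij, T. van Erven, P. Grünwald, W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
8. L. Erez, A. Cohen, T. Koren, Y. Mansour, S. Moran. The real price of bandit information in multiclass classification. *COLT*, 2024.
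9. L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
10. D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
11. D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: A disagreement-based perspective. *COLT*, 2021.
12. P. Gaillard, G. Stoltz, T. van Erven. A second-order bound with excess losses. *COLT*, 2014.
13. D. Helmbold, N. Littlestone, P. Long. Apple tasting. *Inf. Comput.*, 2000.
14. M. Herbster, M. Warmuth. Tracking the best expert. *Mach. Learn.*, 1998.
15. S. Ito, T. Tsuchiya, J. Honda. Adaptive learning rate for follow-the-regularized-leader: Competitive analysis and best-of-both-worlds. *COLT*, 2024.
16. J. Kwon, V. Perchet. Gains and losses are fundamentally different in regret minimization: The sparse case. *JMLR*, 2016.
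17. Q. Nguyen, S. Ito, J. Komiyama, N. Mehta. Data-dependent bounds with $T$-optimal best-of-both-worlds guarantees in multi-armed bandits using stability-penalty matching. *COLT*, 2025.
18. A. Raman, V. Raman, U. Subedi, I. Mehalel, A. Tewari. Multiclass online learnability under bandit feedback. *ALT*, 2024.
19. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
20. T. Tsuchiya, S. Ito, J. Honda. Stability-penalty-adaptive follow-the-regularized-leader: Sparsity, game-dependency, and best-of-both-worlds. *NeurIPS*, 2023.
21. J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A Additional related work

**Bandit classification.** The closest work is [8]. Its lower bound uses policies that each deviate from a default action at one context. Ours extends that construction to ordered sequences with ties inside an arbitrary class. A similar tradeoff between checking and missing appears in apple tasting [13]. Raman et al. [18] characterize which classes admit sublinear regret, and [9] studies sample complexity, where exploration is not charged. Foster et al. [10] give general variational bounds for adversarial decision making.

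**Gap-dependent bounds.** Foster et al. [11] introduced the policy eluder dimension and proved gap-dependent lower bounds with it. Theorem 4(II) is a sparse analogue of those bounds. Dann et al. [6] give a BOBW algorithm for finite classes, with bounds that involve $k$ and the smallest gap between policies.

**Techniques.** Sampling in proportion to learning rate times weight comes from [12]. Adding a constant to each weight is a form of fixed share [14], and the global level is tuned as in AdaHedge [7]. Nguyen et al. [17] match stability and penalty arm by arm. The subsampling in Lemma 5 follows Clarkson and Shor [3], and plays the role of the eluder counting lemma of [19].

## Appendix B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** An expert is specified by at most $d$ pairs $(t,j)$ with distinct rounds $t\le T$ and $j\le k$. It maintains the set $\Pi'$ of policies that agree with its past actions. In a specified round, it plays the $j$-th element of $\Pi'(x_t)$ in a fixed order, or the last element if there are fewer. In other rounds, it plays an action in $\Pi'(x_t)$ that maximizes the Littlestone dimension of the restricted class.

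The set $\Pi'$ never becomes empty, so the expert agrees with some policy. Conversely, at most one action preserves the dimension of $\Pi'$, since two such actions would give a deeper tree. Hence every policy departs from the default choice at most $d$ times and is reproduced by an expert. ∎

**Proof of Lemma 2.** One step that keeps a single action at a context with $k$ actions gives $\mathsf{EC}_T\ge k-1$.

Given $\sigma$, cut it into consecutive pieces, closing a piece as soon as its count exceeds $\mathsf{EC}_T$. Each closed piece has count at most $\mathsf{EC}_T+k-1\le2\,\mathsf{EC}_T$. The remainder has count at most $\mathsf{EC}_T$.

A closed piece, restarted from $\Pi$, is an elimination sequence with the same width and no smaller count. By Definition 2, its width is at least $T/\mathsf{EC}_T$. There are thus at most $\mathsf{EC}_T\operatorname{wd}(\sigma)/T$ closed pieces, which proves admissibility. ∎

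## Appendix C Bounding the regret by the global level

Let $\mathbb E_t$ denote expectation over $A_t$ given the past, $x_t$ and $\ell_t$. We omit the subscript $t$ within a round.

**Lemma 3.** The following hold in every round.

(a) $p(a)\ge\max\{Q(a)/2,\gamma(a)\}$ for all $a$. Also $c,z\le1$ and $g\le3$.

(b) $\eta(\pi)B(\pi)\le1$ for all $\pi$, and $\sum_\pi q(\pi)B(\pi)\le2c+z$.

(c) $\mathbb E_tb\le1/2$, $\ |Y|\,\mathbb E_tb\le\|\ell\|_1/2$, and $\mathbb E_tb'\le1/2$.

*Proof.* (a) Since $v\le Q/2$, we have $p\ge Q/2\ge v$. A light action has $p\ge\gamma$ by construction. Any other action has $Q/2\ge\gamma$. The bounds on $c$, $z$ and $g$ follow.

(b) Since $\sum_av(a)=\Gamma<1/2$, some action has $v(a)=\theta$, and so $\theta\le\Gamma$. An action $a\notin Y$ is of one of two kinds:

- It is light, so $\gamma(a)\le\Gamma$ and $Q(a)<2\gamma(a)$.
- It is not light and $Q(a)<2\theta$, so $\gamma(a)<\theta\le\Gamma$ and $Q(a)=2v(a)$.

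Thus $\gamma(a)\le\Gamma$ outside $Y$, and $\sum_{a\notin Y}Q(a)\le4\Gamma$. By (a), we have $\gamma(a)\le\omega$ outside $Y'$, and $\sum_{a\notin Y'}Q(a)\le2\omega$. Both claims now follow from the definition of $B$.

(c) We have $\mathbb E_tc=\sum_av(a)|\ell(a)|\le\min\{\Gamma,\theta\|\ell\|_1\}$. Also $|Y|\theta\le\Gamma$, because $v=\theta$ on $Y$. Finally, $\mathbb E_tz=\sum_{a\notin Y'}\gamma(a)|\ell(a)|\le\omega$. ∎

**Lemma 4.** $\mathsf{Reg}_T\le362\,\mathbb E[G_{T+1}]$.

*Proof.* **Penalty term.** The weight update gives
$$
\mu_t-\hat\ell_t(\pi(x_t))+B_t(\pi)\le\frac{\log W_{t+1}(\pi)-\log W_t(\pi)}{\eta_t(\pi)}.
$$
The sequence $1/\eta_t(\pi)$ is non-decreasing, and $0\le\log W_t(\pi)\le\Lambda$. By summation by parts, the right-hand sides sum to at most
$$
\Lambda/\eta_T(\pi)=D_T(\pi)=G_T+\sum_{t<T}B_t(\pi).
$$
Cancelling the bonuses, we obtain in every run
$$
\sum_t\big(\mu_t-\hat\ell_t(\pi(x_t))\big)\le G_T. \tag{1}
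$$
If the algorithm runs on experts, Lemma 1 transfers (1) to every $\pi\in\Pi$.

**Stability term.** Fix a round and define
$$
m=Q(A)\hat\ell(A),\qquad \zeta(\pi)=m-\hat\ell(\pi(x)),\qquad \xi=\zeta+B,\qquad \delta=m-\mu.
$$
Then $\sum_\pi q\zeta=0$ and $|m|\le2$. If $\pi(x)=A$, then $|\zeta(\pi)|\le1/p(A)\le1/\eta(\pi)$. Otherwise $|\zeta(\pi)|\le2$. With Lemma 3(b), this gives $\eta\xi\in[-1,2]$.

If $A\notin Y'$, then
$$
\sum_\pi q\eta\zeta^2\le Q(A)\gamma(A)\hat\ell(A)^2+4\bar\eta\le2z+4\bar\eta.
$$
If $A\in Y'$, then $Q(A)>1/2$, and
$$
\sum_\pi q\eta\zeta^2\le\bar\eta\,Q(A)(1-Q(A))\hat\ell(A)^2\le8\bar\eta(1-Q(A))\le16\bar\eta\omega.
$$
Let $F=\sum_\pi q\,(e^{\eta\xi}-1)/\eta$, which is non-negative. Using $e^u\le1+u+\frac32u^2$ for $u\le2$, together with $\xi^2\le2\zeta^2+2B^2$ and $\eta B^2\le B$, we get
$$
F\le4\sum_\pi qB+3\sum_\pi q\eta\zeta^2\le8c+10z+12\bar\eta\,\mathbb 1[A\notin Y']+48\bar\eta\omega.
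$$
As $\bar\eta\le1/200$, it follows that $F\le19$ and $\mathbb E_tF\le60\,\mathbb E_tg$.

Because $W\propto q/\eta$, the choice of $\mu$ means that $\sum_\pi q\,(e^{\eta(\xi-\delta)}-1)/\eta=0$. If $\delta>0$, the inequality $1-e^{-u}\ge u/(1+u)$ gives
$$
F=\sum_\pi q\,e^{\eta\xi}\,\frac{1-e^{-\eta\delta}}{\eta}\ge\frac{\delta}{e(1+\bar\eta\delta)}.
$$
Since $eF\bar\eta\le1/2$, this yields $\delta\le6F$. The same bound is trivial if $\delta\le0$. Hence $\mathbb E_t\delta\le360\,\mathbb E_tg$.

**Transformation term.** Light actions lie outside $Y'$. Therefore
$$
\mathbb E_t\ell(A)\le\sum_aQ(a)\ell(a)+\mathbb E_t[c+z]=\mathbb E_t[\mu+\delta+c+z]\le\mathbb E_t[\mu+361g].
$$
Sum over $t$, and use (1) and $\mathbb E_t\hat\ell_t(\pi(x_t))=\ell_t(\pi(x_t))$. ∎

## Appendix D From a run to an elimination sequence

**Lemma 5 (Thinning).** Let $J=\lceil\log_2T\rceil$. The following hold in every run.

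(i) If $(U,V)$ is admissible and $R\ge G_1$, then
$$
\sum_{t:G_t\ge R}b_t\sum_{a\notin Y_t}\gamma_t(a)\le8(U+1)\Lambda J+\frac{4V\Lambda}{R}\sum_tb_t\Big(1+\frac{|Y_t|}s\Big)+\frac1T\sum_tb_t.
$$

(ii) If $\|\ell_t\|_1\le s$ for all $t$, then
$$
\sum_tb_t'\sum_{a\notin Y_t'}\gamma_t(a)|\ell_t(a)|\le8(\mathfrak e_s+1)\Lambda J+\frac1T\sum_tb'_t.
$$

*Proof.* We prove both parts together, with $R=G_1$ in Part (ii) and the following notation.

| Part | $Z_t$ | $\beta_t$ | $u_t(a)$ | $K$ | $\lambda_t$ |
|---|---|---|---|---|---|
| (i) | $Y_t$ | $b_t$ | $1$ | $U+1$ | $V(1+\lvert Y_t\rvert/s)$ |
| (ii) | $Y'_t$ | $b'_t$ | $\lvert\ell_t(a)\rvert$ | $\mathfrak e_s+1$ | $0$ |

**A fixed set of rounds.** Take a set $I$ of rounds. Start from $\Pi$ and process $t\in I$ in increasing order, deleting the policies with $\pi(x_t)\notin Z_t$. Let $E_t^I$ be the set of actions played at $x_t$ by the policies deleted at $t$. We claim that
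$$
\sum_{t\in I}\sum_{a\in E_t^I}u_t(a)\le K+\sum_{t\in I}\lambda_t. \tag{2}
$$
To see this, intersect each $Z_t$ with the actions of the surviving policies. If the intersection is ever empty, keep one of those actions instead and stop. For non-empty $I$, this produces an elimination sequence that eliminates all but at most one of the actions counted in (2).

In Part (i), step $t$ has width at most $1+|Y_t|/s$, so (2) follows from admissibility. In Part (ii), every kept set is a singleton, and $\sum_{a\in E}u_t(a)\le\min\{|E|,s\}$ for every set $E$. So (2) follows from the definition of $\mathfrak e_s$.

**A random set of rounds.** Fix $D>0$, and let $P_t(D)=\{a\notin Z_t:\gamma_t(a)\ge\Lambda/D\}$. Every $a\in P_t(D)$ has a witness $\pi$ with $\pi(x_t)=a$ and $D_t(\pi)\le D$. If the witness is an expert, identify it with a policy that agrees with it throughout the run. By Lemma 3(b) and the update of the levels,
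$$
\beta_t\le B_t(\pi)\le D/\Lambda\le D,\qquad \sum_{r<t}\beta_r\mathbb 1[\pi(x_r)\notin Z_r]\le D_t(\pi)\le D.
$$
Holding the run fixed, put each $t$ with $P_t(D)\ne\emptyset$ into $I$ independently with probability $\beta_t/(2D)$. By a union bound, the witness survives until $t$ with probability at least $1/2$. This event is independent of whether $t\in I$. Hence $t\in I$ and $a\in E_t^I$ with probability at least $\beta_t/(4D)$. Taking expectations in (2) gives
$$
\sum_t\beta_t\sum_{a\in P_t(D)}u_t(a)\le4DK+2\sum_t\beta_t\lambda_t. \tag{3}
$$

**Summing over levels.** If $G_t\ge R$, then $\gamma_t(a)\le\Lambda/R$. Actions with $\gamma_t(a)<\Lambda/(2^JR)\le1/(kT)$ contribute at most $\frac1T\sum_t\beta_t$ in total. Every other action outside $Z_t$ lies in $P_t(2^jR)$ and has $\gamma_t(a)\le2\Lambda/(2^jR)$ for some $j\in\{1,\dots,J\}$. Apply (3) with $D=2^jR$, multiply by $2\Lambda/D$, and sum over $j$. The result is at most $8K\Lambda J+(4\Lambda/R)\sum_t\beta_t\lambda_t$. ∎

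## Appendix E Proofs of Theorem 2 and Theorem 4(I)

Fix a deterministic $R\ge G_1$. Since $g_t\le3$,
$$
G_{T+1}\le R+3+\sum_{t:G_t\ge R}(c_t+z_t+\bar\eta_t\omega_t). \tag{4}
$$
Light actions lie outside $Y_t$, so $c_t=2b_t\Gamma_t\le2b_t\sum_{a\notin Y_t}\gamma_t(a)$. Under the assumptions of either theorem, Lemma 3(c) gives $\mathbb E\sum_tb_t(1+|Y_t|/s)\le T$. Lemma 5(i) then yields
$$
\mathbb E\sum_{t:G_t\ge R}c_t\le16(U+1)\Lambda J+\frac{8VT\Lambda}R+1. \tag{5}
$$

**Adversarial regime.** The event $G_t\ge R$ is determined before $A_t$ is drawn. On this event,
$$
\mathbb E_t[z_t+\bar\eta_t\omega_t]\le(\|\ell_t\|_1+1)\Lambda/R.
$$
Combining this with (4) and (5),
$$
\mathbb EG_{T+1}\le R+4+16(U+1)\Lambda J+\frac{(2s+8V)T\Lambda}{R}.
$$
Choose $R=G_1+\sqrt{(s+V)T\Lambda}$ and apply Lemma 4. This proves Theorem 2. ∎

**Self-bounding constraint.** Let $M=\mathbb E\sum_t\omega_t$ and $\bar z_t=\mathbb E_tz_t=\sum_{a\notin Y_t'}\gamma_t(a)|\ell_t(a)|$. Since $\mathbb E_tb_t'=\bar z_t/(2\omega_t)$, Lemmas 5(ii) and 3(c) give
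$$
\mathbb E\sum_t\bar z_t^2/\omega_t\le16(\mathfrak e_s+1)\Lambda J+1.
$$
By the Cauchy–Schwarz inequality, $\mathbb E\sum_tz_t=O(\sqrt{\mathfrak e_s\Lambda JM})$.

Take $R=G_1+\sqrt{\Lambda M}$, so that $\mathbb E\sum_{t:G_t\ge R}\bar\eta_t\omega_t\le\sqrt{\Lambda M}$. Apply (5) with $(U,V)=(\tau,0)$, and note that $\tau\ge k-1$. Then (4) and Lemma 4 give
$$
\mathsf{Reg}_T\le O\big(\sqrt{\mathfrak e_s\Lambda JM}+\tau\Lambda J\big). \tag{6}
$$

Every action $a$ satisfies $\omega_t\le4(1-p_t(a))$. Indeed, if $a\in Y'_t$, then $\omega_t=1-p_t(a)$. Otherwise, $1-p_t(a)\ge(1-Q_t(a))/2\ge1/4$. Taking $a=\pi^*(x_t)$, Definition 1 gives $M\le4(\mathsf{Reg}_T+C)/\Delta$.

Substitute this into (6). For non-negative numbers, $x\le\sqrt{X(x+C)}+Z$ implies $x\le X+2\sqrt{XC}+2Z$. This proves Theorem 4(I). ∎

## Appendix F Proofs of the lower bounds

We use binary rewards $-\ell_t$, drawn independently across rounds. The learner's observations depend only on the vector of mean rewards. A vector in $[0,1]^{\mathcal A}$ with sum at most $s$ is the mean of a distribution on $s$-sparse binary vectors. If the sum is exactly $1$, it is the mean of a distribution with exactly one rewarded action. We bound the Bernoulli divergence by $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$.

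### F.1 Hiding a better action

Fix an elimination sequence and a non-empty set $I$ of its steps. For each $i\in I$, choose a non-empty $F_i\subseteq E_i$, a gap $\Delta_i>0$ and an integer $T_i\ge1$, with $\sum_iT_i\le T$. Suppose that mean vectors $m_i$ and $(m_{i,a})_{a\in F_i}$ satisfy the following for some $\kappa>0$.

- (L1) $m_i$ is constant on $Y_i$ and is smaller by at least $\Delta_i$ elsewhere.
- (L2) Under $m_{i,a}$, action $a$ exceeds every other action by at least $\Delta_i$.
- (L3) $m_{i,a}=m_i$ outside $F_i$, and $\sum_{a\in F_i}\operatorname{kl}(m_i(a'),m_{i,a}(a'))\le\kappa\Delta_i$ for each $a'\in F_i$.

The *base environment* runs through $i\in I$ in order, using $x_i$ and $m_i$ for a block of $T_i$ rounds. It repeats the last pair in any remaining rounds. *Environment $(i,a)$* agrees with it before block $i$, and uses $x_i$ and $m_{i,a}$ from the start of that block until round $T$.

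**Lemma 6.** For every algorithm, one of these environments gives
$$
\mathsf{Reg}_T\ge\min\Big\{\frac{\sum_{i\in I}|F_i|}{8\kappa},\ \min_{i\in I}\frac{\Delta_iT_i}4\Big\}.
$$

*Proof.* Suppose that the regret $R_0$ in the base environment is below this value. Let $n_i$ be the expected number of plays of $F_i$ during block $i$ in that environment. A policy surviving the whole sequence is optimal in every round. By (L1), $\sum_i\Delta_in_i\le R_0$, and hence $n_i\le T_i/4$.

Let $\mathrm{KL}_{i,a}$ be the divergence from the base environment to environment $(i,a)$ of the history up to the end of block $i$. The chain rule and (L3) give
$$
\sum_{i,a}\mathrm{KL}_{i,a}\le\kappa\sum_i\Delta_in_i\le\kappa R_0.
$$
Some pair therefore has $\mathrm{KL}_{i,a}\le1/8$. By Pinsker's inequality, the total variation distance for this pair is at most $1/4$. In environment $(i,a)$, the expected number of plays of $a$ in block $i$ is thus at most $T_i/2$.

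Since $a\in E_i$, some $\pi\in\Pi_{i-1}$ has $\pi(x_i)=a$. This policy is optimal in every round of environment $(i,a)$. By (L2), the regret against it is at least $\Delta_iT_i/2$. ∎

### F.2 Proof of the lower bound in Theorem 1

**The term $\sqrt{sT}$.** Fix a context with $k$ available actions. For $s\ge2$, give non-zero rewards to only $s$ of them, and apply the $\Omega(\sqrt{sT})$ lower bound for $s$-armed Bernoulli bandits with $T\ge s$ [1]. The other actions give neither reward nor information. For $s=1$, let the correct label be one of two available actions, with probabilities $1/2\pm1/(8\sqrt T)$ in unknown order. The two cases have divergence at most $1/3$ even under full information, so Pinsker's inequality gives $\Omega(\sqrt T)$.

**The term $\mathsf{EC}_T$.** Fix $\sigma$, and write $n=\operatorname{el}(\sigma)$ and $w=\operatorname{wd}(\sigma)$. If $T<w$ or $n\le12sw$, then $\min\{n,T/w\}\le\sqrt{12sT}$, and the first term suffices.

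Otherwise, let $I=\{i:|E_i|\ge6|Y_i|\}$. Steps outside $I$ eliminate at most $6sw<n/2$ actions, so $\sum_{i\in I}|E_i|\ge n/2$. For $i\in I$, write $y=|Y_i|$, $f=|E_i|$ and $\rho=\min\{1,s/y\}$. Set
$$
F_i=E_i,\qquad \Delta_i=\rho/8,\qquad T_i=\lfloor T/(w\rho)\rfloor.
$$
The values $1/\rho$ sum to at most $w$, so $\sum_iT_i\le T$. Also $\Delta_iT_i\ge T/(16w)$.

Let $m_i$ equal $\rho/4$ on $Y_i$, equal $3\rho y/(4f)\le\rho/8$ on $E_i$, and vanish elsewhere. To obtain $m_{i,a}$, subtract $\rho/(2f)$ from every entry in $E_i$ and then add $\rho/2$ to entry $a$. All these vectors sum to $\min\{y,s\}$. They are therefore realized by $s$-sparse losses, and by classification losses when $s=1$.

We have $m_{i,a}(a)\in[\rho/2,5\rho/8]$, and $m_{i,a}(a')\in[\rho/(4f),\rho/8]$ for $a'\in E_i\setminus\{a\}$. Thus (L1) and (L2) hold. For $a'\in E_i$,
$$
\sum_{a\in E_i}\operatorname{kl}(m_i(a'),m_{i,a}(a'))\le\frac{(\rho/2)^2}{(\rho/2)(3/8)}+f\cdot\frac{(\rho/(2f))^2}{(\rho/(4f))(7/8)}\le\frac{5\rho}2.
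$$
Hence (L3) holds with $\kappa=20$. Lemma 6 gives regret at least $\min\{n,T/w\}/320$. Taking the supremum over $\sigma$ completes the proof. ∎

### F.3 Proof of Theorem 4(II)

Take a sequence with singleton sets $Y_i$ that attains $\mathfrak e_s$. Let $I=\{i:E_i\ne\emptyset\}$, so that $|I|\le\mathfrak e_s$. Choose $F_i\subseteq E_i$ of size $\min\{|E_i|,s\}$, and set $\Delta_i=\Delta$ and $T_i=\lfloor T/\mathfrak e_s\rfloor$.

Let $m_i$ equal $1/4+\Delta$ on $Y_i$, equal $1/4$ on $F_i$, and vanish elsewhere. Let $m_{i,a}$ raise entry $a$ to $1/4+2\Delta$. Every sum is at most $(s+1)/4+3/8\le s$, so the losses can be taken $s$-sparse. All the resulting environments are stochastic with gap $\Delta$.

Conditions (L1) and (L2) are immediate. Since $\operatorname{kl}(1/4,1/4+2\Delta)\le22\Delta^2$, condition (L3) holds with $\kappa=22\Delta$. Lemma 6 gives
$$
\mathsf{Reg}_T\ge\min\Big\{\frac{\mathfrak e_s}{176\Delta},\ \frac{\Delta T}{8\mathfrak e_s}\Big\}=\frac{\mathfrak e_s}{176\Delta},
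$$
where the equality uses $T\ge(\mathfrak e_s/\Delta)^2$. ∎
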